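# Minimax Estimation in Functional Regression with Measurement Error and a Time-Varying Instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Activity curves recorded by wearable devices are noisy versions of true physical activity. Jadhav, Tekwe and Luan corrected a functional linear regression for this noise by using an instrument that is linked to the true curve through a time-varying coefficient $\theta$. They stated a rate of convergence for finitely many basis coefficients of the slope. We determine the minimax risk for the whole slope function in their model. First, for every bounded $\theta$, and with no condition on the eigenvalues or eigenfunctions of the instrument, a two-step estimator is within a constant factor of an oracle that knows $\theta$ and all nuisance distributions. Second, for Sobolev slopes, finitely smooth instruments and any bounded $\theta$ with finitely many sign changes, we give the rate explicitly. The coefficient may be discontinuous and may vanish, and the classical rate holds if and only if $\int\theta^{-2}<\infty$. Third, in that case we find the exact asymptotic minimax constant and attain it.

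## Introduction

Accelerometers record physical activity throughout the day, so their output is naturally treated as a function of time. The recorded intensity $W$ differs from the true intensity $X$ by an error that is itself a dependent process. Regressing a health outcome on $W$ therefore gives a biased estimate of the slope function $\beta$. Jadhav, Tekwe and Luan [11] address this with an instrument $Z$, the step count, which satisfies the concurrent model $X(t)=\theta(t)Z(t)+U(t)$. They estimate $\theta$ and then regress the outcome on $p$ basis coefficients of $\widehat V=\widehat\theta Z$.

Their main result, Theorem 2 of [11], gives the rate $O_p(\sqrt{p/n})$ for the coefficient vector. It assumes that the eigenvalues of the second-step Gram matrix stay away from zero. For an orthonormal basis, Bessel's inequality bounds the trace of that matrix by $1+n^{-1}\sum_i\|\widehat V_i\|^2$, so the assumption keeps $p$ bounded. The theorem also leaves out the truncation error. It therefore does not say how well the function $\beta$ can be estimated.

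Several other works treat functional instruments. Tekwe et al. [21] model the instrument as a noisy multiple of $X$, and Zoh et al. [22] let that multiple vary with time. Florens and Van Bellegem [8] obtain rates under source conditions, and Seong and Seo [19] under conditions on eigenvalue gaps. Seo [18] constructs tests that remain valid with weak instruments. The closest optimality result is due to Johannes [12], who finds minimax rates when $(X,Z)$ is jointly stationary. In the concurrent model, stationarity forces $\theta$ to be constant. For regression without measurement error, Meister [15] finds the exact minimax constant over ellipsoids aligned with the covariance eigenfunctions. For known operators with isolated singularities, Pensky [17] finds minimax rates up to logarithmic factors.

None of these results covers an unknown $\theta$ that is irregular or vanishes. Such coefficients are plausible here, because steps say little about intensity at some times of day. We prove three results that allow them.

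1. Not knowing $\theta$ or the covariance of $Z$ costs at most a constant factor, for every $\theta$ and every covariance (Theorem 1).
2. The minimax rate is determined by the local averages of $|\theta|$, with no logarithmic gap and no smoothness condition on $\theta$ (Theorem 2).
3. The exact minimax constant depends on a weighted integral of $\theta^{-2}$ and on the part of the outcome error that the first-step residual cannot predict (Theorem 3).

To our knowledge, the third result is the first exact minimax constant for functional instrumental regression, even when $\theta$ is constant.

## 1 Methodology

### 1.1 Model

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2=L^2[0,1]$. We observe $n\ge 8$ independent copies of $(Y,W,Z)$, where
$$Y=\beta_0+\langle\beta,X\rangle+e,\qquad W=X+\widetilde U,\qquad X=\theta Z+U .$$
As in [11], the errors are centered and independent of $Z$. With $\varepsilon=e+\langle\beta,U\rangle$ and $\eta=U+\widetilde U$, the model becomes
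$$Y=\beta_0+\langle\theta\beta,Z\rangle+\varepsilon,\qquad W=\theta Z+\eta. \tag{1}$$
We allow any dependence between $\varepsilon$ and $\eta$, and we put
$$\sigma^2(g)=\operatorname{Var}(\varepsilon-\langle g,\eta\rangle),\qquad \sigma_*^2=\inf_{g\in L^2}\sigma^2(g).$$

The symbol $\|\cdot\|$ denotes the $L^2$, Euclidean or operator norm, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. Multiplication by $f$ is written $M_f$. The covariance operator of $Z$ is $\Gamma$, and that of $\theta Z$ is $A=M_\theta\Gamma M_\theta$. The slope belongs to a known ellipsoid $\mathcal B=\{Sx:\|x\|\le1\}$, where $S$ is a bounded operator on $L^2$.

**Basis expansion.** Let $\phi_0=1$ and $\omega_0=1$. For $j\ge1$ let $\phi_j(t)=\sqrt2\cos(\pi jt)$ and $\omega_j=\pi j$. Define $D\phi_j=\omega_j\phi_j$ and $\|f\|_r=\|D^rf\|$. The choice $S=\sqrt L\,D^{-s}$ gives the Sobolev ball $\{\|\beta\|_s^2\le L\}$.

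### 1.2 Two-Step Estimation Algorithm

The first $n_0$ subjects are used in Step 1 and the other $n_1=n-n_0$ in Step 2.

**Step 1.** Estimate $\theta$ pointwise by
$$\widehat\theta(t)=\frac{\sum_{i\le n_0}W_i(t)Z_i(t)}{1+\sum_{i\le n_0}Z_i(t)^2}.$$
The remaining quantities are chosen in one of two ways.

- *Basic version.* Take $n_0=\lfloor n/2\rfloor$, $R=0$, $\tau^2=1/n$, $\widehat g=0$ and $\widehat\sigma=1$.
- *Efficient version.* Take $n_0=\lceil n/\log n\rceil$, $R=\log n$ and $\tau^2=(\log n)^4/n$. Minimize the sample variance of $Y_i-\langle g,W_i\rangle-\langle f,Z_i\rangle$, $i\le n_0$, over $\|g\|_\infty\le R$ and $\|f\|\le R^2$. Let $(\widehat g,\widehat f)$ be the minimizer of least norm, and let $\widehat\sigma^2$ be the minimum plus $1/\log n$.

**Step 2.** For $i>n_0$ put $Y_i^*=Y_i-\langle\widehat g,W_i-\widehat\theta Z_i\rangle$. With bars denoting averages over $i>n_0$, define $y\in\mathbb R^{n_1}$ and $\mathbf Z:L^2\to\mathbb R^{n_1}$ by
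$$y_i=\frac{Y_i^*-\bar Y^*}{\sqrt{n_1-1}},\qquad (\mathbf Zf)_i=\frac{\langle Z_i-\bar Z,f\rangle}{\sqrt{n_1-1}} .$$
Among linear maps $H:\mathbb R^{n_1}\to L^2$, let $\widehat H$ minimize
$$\Psi(H)=\|(\mathrm{Id}-H\mathbf ZM_{\widehat\theta})S\|^2+\tau^2\|H\mathbf Z\|^2+\frac{\widehat\sigma^2}{n_1-1}\|H\|_{HS}^2 .$$
This criterion is strongly convex, so the minimizer exists and is unique. The estimator $\widehat\beta$ is the projection of $\widehat Hy$ onto the ball $\{\|f\|\le\|S\|\}$.

**Remark 1.** The terms of $\Psi$ measure worst-case bias, sensitivity to the error in $\widehat\theta$, and variance. The only input besides the data is $S$. The pointwise ridge estimator in Step 1 appears in [14]. Choosing linear weights by convex optimization follows Donoho [4], and adjusting for a first-step residual is the classical control function device.

## 2 Asymptotic Properties

Fix a constant $c\ge1$, which the estimators do not use.

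**Assumption 1.** The errors $(\varepsilon,\eta)$ are centered and independent of $Z$, with $E\varepsilon^2+E\|\eta\|^4\le c$. The function $\theta$ is measurable with $|\theta|\le c$, and $\|Sx\|_\infty\le c\|x\|$ for all $x$.

**Assumption 2.** For all $t$, $EZ(t)^2\ge1/c$ and $EZ(t)^4\le c$. For all $f$, $E\langle f,Z-EZ\rangle^4\le c\langle\Gamma f,f\rangle^2$.

These assumptions place no restriction on the decay or spacing of eigenvalues. The last inequality holds for every Gaussian instrument when $c\ge3$.

Let $\mathcal R_n$ be the infimum, over all estimators $\widetilde\beta$, of $\sup_{\beta_0\in\mathbb R,\,\beta\in\mathcal B}E\|\widetilde\beta-\beta\|^2$. Here $\theta$, the law of $Z$ and the law of $(\varepsilon,\eta)$ are fixed and known. Define
$$r_n=\inf_T\Big\{\|(\mathrm{Id}-T\Gamma^{1/2}M_\theta)S\|^2+n^{-1}\|T\|_{HS}^2\Big\},$$
where $T$ ranges over the Hilbert–Schmidt operators on $L^2$.

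**Theorem 1.** *Under Assumptions 1 and 2, the basic estimator satisfies*
$$E\|\widehat\beta-\beta\|^2\le Cr_n\qquad\text{for all }n\ge8,\ \beta_0\in\mathbb R,\ \beta\in\mathcal B,$$
*where $C$ depends only on $c$. If $(\varepsilon,\eta)$ is Gaussian and $\sigma_*>0$, then $\mathcal R_n\ge\min(\pi^{-2},\sigma_*^2)\,r_n$.*

Suppose that $\mathcal B$ lies in a $p$-dimensional space on which $\langle Af,f\rangle\ge b\|f\|^2$. Taking $T$ to be the least squares inverse on that space gives $r_n\le p/(bn)$. Theorem 1 thus recovers the rate of [11], now in mean square. A trace characterization of minimax risk over ellipsoids, for directly observed designs, is due to Pathak, Wainwright and Xiao [16]. Lemma 4 and our lower bound are in the same spirit.

We next state the assumptions needed to evaluate $r_n$.

**Assumption 3.** $S=\sqrt L\,D^{-s}$ with $s>1/2$ and $L>0$. For some $a>1/2$,
$$\Gamma=M_\nu D^{-a}BD^{-a}M_\nu ,$$
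where $\nu$ is measurable with $1/c\le\nu\le c$, and $B$ is self-adjoint with $c^{-1}\mathrm{Id}\preceq B\preceq c\,\mathrm{Id}$.

**Assumption 4.** There are $N$ points that cut $[0,1]$ into intervals, on each of which either $\theta\ge0$ or $\theta\le0$.

Assumption 3 says that $\operatorname{Var}\langle f,Z\rangle\asymp\|\nu f\|_{-a}^2$. For $\nu=1$ this is the link condition of [2], imposed here on the instrument alone. The stationary Ornstein–Uhlenbeck process satisfies it with $a=1$, $\nu$ equal to the diffusion coefficient, and $B-\mathrm{Id}$ compact. Assumption 4 holds with $N=0$ for every nonnegative $\theta$.

Put $\vartheta=\nu\theta$, $d=2a+1$ and $\rho=2s/(2s+d)$. A *cell of level $l$* is a dyadic interval $I\subset[0,1]$ of length $2^{-l}$. With $1/0=\infty$, define
$$\vartheta_I=\frac1{|I|}\int_I|\vartheta|,\qquad J_l=\sum_{I\text{ of level }l}|I|\,\vartheta_I^{-2},\qquad J=\int_0^1\vartheta^{-2}.$$
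Let $l_n$ be the largest $l\ge0$ such that $2^{(2s+d)l}J_l\le n$, or $0$ if there is none. Put $h_n=2^{-l_n}$.

**Theorem 2.** *Under Assumptions 1–4,*
$$C^{-1}h_n^{2s}\le r_n\le Ch_n^{2s}\qquad\text{for all }n,$$
*where $C$ depends only on $(c,s,a,L,N)$. In particular:*

*(i) $r_n\to0$ if and only if there is no interval on which $\theta=0$ almost everywhere.*

*(ii) If $\int\theta^{-2}<\infty$, then $r_n\asymp n^{-\rho}$. Otherwise $n^\rho r_n\to\infty$.*

By Theorem 1, $h_n^{2s}$ is the minimax rate. The basic estimator attains it without knowing $a$ or where the instrument is weak.

For the exact constant, define
$$\mathcal P(\sigma)=\frac{2s+d}{d}\,L^{1-\rho}\left\{\frac{s\,\sigma^2J}{\pi(s+d)(2s+d)}\right\}^{\rho}.$$

**Theorem 3.** *Fix $\theta$ and the law of $Z$. Suppose that Assumptions 1–4 hold, that $J<\infty$, and that $B-\mathrm{Id}$ is compact.*

*(i) For every $\sigma>0$, the efficient estimator satisfies*
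$$\limsup_{n\to\infty}\ n^\rho\sup E\|\widehat\beta-\beta\|^2\le\mathcal P(\sigma).$$
*The supremum is over $\beta_0\in\mathbb R$, $\beta\in\mathcal B$, and all error laws in Assumption 1 such that $E\varepsilon^4\le c$ and $\sigma^2(g)\le\sigma^2$ for some $g$ with $\|g\|_\infty\le c$.*

*(ii) If $(\varepsilon,\eta)$ is Gaussian and $\sigma_*>0$, then $n^\rho\mathcal R_n\to\mathcal P(\sigma_*)$, and the efficient estimator attains this limit.*

The shape of $\mathcal P$ comes from Pinsker's theorem, and an integral like $J$ occurs in heteroscedastic regression [7]. The difficulty here is that $\theta$ is unknown and need not be continuous or bounded away from zero. One therefore cannot estimate $\theta\beta$ as a smooth function and then divide by $\theta$.

**Remark 2.** The lower bounds hold the law of $(\varepsilon,\eta)$ fixed as $\beta$ varies. They include the case $U=0$ with $e$ independent of $\widetilde U$, which meets the surrogacy condition of [11]. They do not address the different problem in which the separate covariances of $U$ and $\widetilde U$ are known. The upper bounds allow the error law to depend on $\beta$.

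Neither the sign condition nor knowledge of $s$ can be dropped from these results.

**Proposition 1.** *Let Assumptions 1–3 hold.*

*(i) For any sequence $\delta_n\to0$ there is a $\theta$ with $|\theta|\equiv1$ such that $r_n\ge\delta_n$ for infinitely many $n$.*

*(ii) Let $|\theta(t)|\asymp|t-t_0|^\kappa$ with $t_0\in[0,1]$ and $\kappa>1/2$, and let the errors be Gaussian with $\sigma_*>0$. Suppose that an estimator has maximal risk $O(n^{-s'/(s'+a+\kappa)})$ over a Sobolev ball of smoothness $s'>s$. Then its maximal risk over $\mathcal B$ is at least of order $(\log n/n)^{s/(s+a+\kappa)}$.*

The proofs are given in the Appendix.

## 3 Examples

### 3.1 An instrument that fails at one time of day

Let Assumptions 1–4 hold, with $|\theta(t)|\asymp|t-t_0|^\kappa$ for some $t_0\in[0,1]$. Summing over cells gives $J_l\asymp2^{(2\kappa-1)l}\sum_{j\le2^l}j^{-2\kappa}$. If instead $|\theta(t)|=\exp(-|t-t_0|^{-\kappa})$, then $\log J_l\asymp2^{\kappa l}$. Theorem 2 gives the following rates.

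| Size of $\theta$ | Minimax squared error |
|---|---|
| zero of order $\kappa<1/2$ | $n^{-2s/(2s+2a+1)}$ |
| zero of order $1/2$ | $(\log n/n)^{2s/(2s+2a+1)}$ |
| zero of order $\kappa>1/2$ | $n^{-s/(s+a+\kappa)}$ |
| exponentially flat zero | $(\log n)^{-2s/\kappa}$ |

Thus a single simple zero of a smooth $\theta$ already slows the rate to $n^{-s/(s+a+1)}$.

### 3.2 The gain from the first-step residual

Suppose that $e$, $U$ and $\widetilde U$ are uncorrelated. Put $v_1=\operatorname{Var}\langle\beta,U\rangle$ and $v_2=\operatorname{Var}\langle\beta,\widetilde U\rangle$, and assume both are positive. Regression calibration has residual variance $\sigma^2(0)=Ee^2+v_1$. The usual instrumental moment equation has residual variance $\sigma^2(\beta)=Ee^2+v_2$. Optimizing over multiples of $\beta$ gives
$$\sigma_*^2\le Ee^2+\frac{v_1v_2}{v_1+v_2},$$
which is smaller than both.

For a fixed Gaussian error law, apply Theorem 3(ii) with $\eta=0$. It shows that any procedure using only $(Y_i,Z_i)$ and the true $\theta$ has minimax constant at least $\mathcal P(\sigma(0))$. This exceeds the constant of our efficient estimator by the factor $\{\sigma^2(0)/\sigma_*^2\}^\rho$.

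## 4 Discussion

The concurrent model lets $\theta$ be estimated at the root-$n$ rate in $L^2$ without smoothing. This is why the first step does not affect the minimax rate and, under the conditions of Theorem 3, does not affect the constant. The difficulty of the problem is set by how small $\theta$ is and on how large a set.

Our results assume fully observed curves and a known ellipsoid, and we have not studied the numerical solution of the convex program. Discretely observed curves, and the exact constant when $J=\infty$, remain open.

## Appendix A. Proof of Theorem 1

In this appendix $C$ depends only on $c$. Let $K$ be any bounded operator on $L^2$ with $K^*K=\Gamma$. Put
$$b(T)=\|(\mathrm{Id}-TKM_\theta)S\|,\qquad \xi=\widehat\theta-\theta,\qquad \widehat\Gamma=\mathbf Z^*\mathbf Z .$$
By polar decomposition, replacing $\Gamma^{1/2}$ by $K$ does not change $r_n$. The standard probability inequalities used below can be found in [1].

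**Lemma 1.** $E\|\xi\|^4\le Cn_0^{-2}$.

**Proof.** Let $\Sigma=1+\sum_{i\le n_0}Z_i^2$ and $w_i=Z_i/\Sigma$. Then $\xi=\sum_iw_i\eta_i-\theta/\Sigma$ and $\sum_iw_i^2\le1/\Sigma$.

The Paley–Zygmund inequality gives $P\{Z(t)^2\ge1/(2c)\}\ge1/(4c^3)$. Hence $\Sigma(t)\ge1+N_t/(2c)$, where $N_t$ is binomial with $n_0$ trials and success probability $q\ge1/(4c^3)$. Since $E[\{(N_t+1)(N_t+2)\}^{-1}]\le(n_0q)^{-2}$, we get $E\Sigma(t)^{-2}\le Cn_0^{-2}$. As $\Sigma\ge1$, it follows that $E\|\theta/\Sigma\|^4\le Cn_0^{-2}$.

Given the instruments, the $w_i\eta_i$ are independent and centered. Expanding the fourth power gives
$$E\Big\|\sum_iw_i\eta_i\Big\|^4\le3\iint\sum_{i,j}E\{w_i^2(t)w_j^2(t')\}\,E\{\eta_i^2(t)\eta_j^2(t')\}\,dt\,dt' .$$
The second expectation is at most $E\{\eta^2(t)\eta^2(t')\}+E\eta^2(t)\,E\eta^2(t')$. The sum of the first expectations is at most $E\{\Sigma(t)\Sigma(t')\}^{-1}\le Cn_0^{-2}$. The right side is therefore at most $Cn_0^{-2}E\|\eta\|^4$. ∎

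The next lemma uses the truncation method for lower tails of sample covariances; compare [13].

**Lemma 2.** *For $\alpha\in(0,1]$ there is $c_\alpha>0$, depending only on $\alpha$ and $c$, with the following property. If $\lambda>0$ and $\mathcal N(\lambda):=\operatorname{tr}\{\Gamma(\Gamma+\lambda)^{-1}\}\le c_\alpha n_1$, then the event*
$$\mathcal A=\{\Gamma\preceq(1+\alpha)\widehat\Gamma+\lambda\,\mathrm{Id}\}$$
*has probability at least $1-e^{-c_\alpha n_1}$.*

**Proof.** By homogeneity it suffices to show $\langle\widehat\Gamma f,f\rangle\ge1-\alpha/2$ on the set
$$\mathcal S=\{f:\langle\Gamma f,f\rangle=1,\ \lambda\|f\|^2\le1\}.$$
Put $Z_{ij}=(Z_i-Z_j)/\sqrt2$. Then $\langle\widehat\Gamma f,f\rangle$ is the average of $\langle Z_{ij},f\rangle^2$ over pairs in the second subsample.

Let $\varphi(x)=\min(x^2,x_0^2)$. By Assumption 2 we can choose $x_0=x_0(\alpha,c)$ so that $E\varphi(\langle Z_{ij},f\rangle)\ge1-\alpha/4$ on $\mathcal S$. Let $\Xi$ be the supremum over $\mathcal S$ of this expectation minus the pair average of $\varphi(\langle Z_{ij},f\rangle)$.

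A pair average is an average, over permutations, of means of $\lfloor n_1/2\rfloor$ independent terms. Jensen's inequality, symmetrization and contraction therefore give $E\Xi\le Cx_0\{\mathcal N(\lambda)/n_1\}^{1/2}$. Here we used $\langle(\Gamma+\lambda)f,f\rangle\le2$ on $\mathcal S$ and $E\|(\Gamma+\lambda)^{-1/2}Z_{ij}\|^2=\mathcal N(\lambda)$. For small $c_\alpha$, this bound is at most $\alpha/8$.

Changing one observation changes $\Xi$ by at most $2x_0^2/n_1$. The bounded differences inequality now gives $P(\Xi>\alpha/4)\le e^{-c_\alpha n_1}$, after decreasing $c_\alpha$ if necessary. ∎

Let $\mathcal F$ be generated by the first subsample and all the instruments. Put $\Delta=(c+R)^2\|\xi\|^2/\tau^2$.

**Lemma 3.** *On $\mathcal A$, for every Hilbert–Schmidt $T$,*
$$E(\|\widehat\beta-\beta\|^2\mid\mathcal F)\le(1+\Delta)^2\max\{1,\sigma^2(\widehat g)/\widehat\sigma^2\}\,\Phi(T),$$
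*where*
$$\Phi(T)=\{b(T)+c^2\sqrt\lambda\|T\|\}^2+2\tau^2\{\|TK\|+\sqrt\lambda\|T\|\}^2+\frac{(1+\alpha)\widehat\sigma^2}{n_1-1}\|T\|_{HS}^2 .$$

**Proof.** By (1),
$$Y_i^*=\beta_0+\langle\widehat\theta\beta+\xi(\widehat g-\beta),Z_i\rangle+\varepsilon_i-\langle\widehat g,\eta_i\rangle .$$
The map $\widehat H$ is $\mathcal F$-measurable. Given $\mathcal F$, the variance of $\widehat Hy$ is therefore at most $\sigma^2(\widehat g)\|\widehat H\|_{HS}^2/(n_1-1)$. Its bias has norm at most
$$\|(\mathrm{Id}-\widehat H\mathbf ZM_{\widehat\theta})S\|+\sqrt\Delta\,\tau\|\widehat H\mathbf Z\|.$$
The final projection does not increase the loss. By the Cauchy–Schwarz inequality, the conditional risk is at most $(1+\Delta)\max\{1,\sigma^2(\widehat g)/\widehat\sigma^2\}\Psi(\widehat H)$.

It remains to find an $H$ with $\Psi(H)\le(1+\Delta)\Phi(T)$. On $\mathcal A$, the map $(\sqrt{1+\alpha}\,\mathbf Zf,\sqrt\lambda f)\mapsto Kf$ extends to a contraction on $\mathbb R^{n_1}\oplus L^2$, as in Douglas's lemma [5]. Thus
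$$K=\sqrt{1+\alpha}\,C_1\mathbf Z+\sqrt\lambda\,C_2,\qquad \|C_1\|,\|C_2\|\le1.$$
Take $H=\sqrt{1+\alpha}\,TC_1$. Then $\|H\|_{HS}^2\le(1+\alpha)\|T\|_{HS}^2$ and $H\mathbf Z=TK-\sqrt\lambda\,TC_2$. Consequently $\|H\mathbf Z\|\le\|TK\|+\sqrt\lambda\|T\|$, and
$$\|(\mathrm{Id}-H\mathbf ZM_{\widehat\theta})S\|\le b(T)+c^2\sqrt\lambda\|T\|+\sqrt\Delta\,\tau\|H\mathbf Z\|.$$
A second use of Cauchy–Schwarz gives the claim. ∎

**Lemma 4.** *We have*
$$r_n=\sup_\Lambda\operatorname{tr}\{\Lambda(\mathrm{Id}+n\Lambda^*A\Lambda)^{-1}\Lambda^*\}.$$
*The supremum is over $q\ge1$ and $\Lambda=S\Lambda_0$, where $\Lambda_0:\mathbb R^q\to L^2$ and $\|\Lambda_0\|_{HS}\le1$. In particular,*
$$r_n\ge\frac{\|f\|^2}{1+n\langle Af,f\rangle}\qquad\text{for all }f\in\mathcal B. \tag{2}$$

**Proof.** We have $b(T)^2=\sup_\Lambda\|(\mathrm{Id}-TKM_\theta)\Lambda\|_{HS}^2$. The expression under the supremum is linear and trace-norm continuous in $\Lambda_0\Lambda_0^*$, which ranges over a convex set. After adding $\|T\|_{HS}^2/n$, it is convex and weakly lower semicontinuous in $T$.

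Comparison with $T=0$ lets us restrict $T$ to the weakly compact ball $\|T\|_{HS}^2\le n\|S\|^2$. Sion's minimax theorem [20] then exchanges the infimum and the supremum. For fixed $\Lambda$, the minimizer is $T=n\Lambda(\mathrm{Id}+n\Lambda^*A\Lambda)^{-1}(KM_\theta\Lambda)^*$. Substituting it gives the stated trace. ∎

**Proof of Theorem 1.** Since $\mathcal N(\lambda)\le\operatorname{tr}\Gamma/\lambda$, Lemma 2 applies with $\alpha=1$ and $\lambda=C/n$. For the basic estimator, $\sigma^2(\widehat g)\le c$, and Lemma 1 gives $E(1+\Delta)^2\le C$. Also $\Phi(T)\le C\{b(T)^2+\|T\|_{HS}^2/n\}$.

The loss never exceeds $4\|S\|^2$. Lemma 3 therefore gives
$$E\|\widehat\beta-\beta\|^2\le Cr_n+4\|S\|^2e^{-n/C}.$$
By (2), $r_n\ge\|S\|^2/(Cn)$, so the last term is absorbed.

For the lower bound, take $\beta_0=-\langle\theta\beta,EZ\rangle$. Since $\theta$ is known, the $\eta_i$ are observed. For Gaussian errors, $\varepsilon-E(\varepsilon\mid\eta)$ is $N(0,\sigma_*^2)$ and independent of $\eta$. The experiment thus reduces to observing $Z_i$ and
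$$Y_i^\dagger=\langle\theta\beta,Z_i-EZ\rangle+\sigma_*z_i, \tag{3}$$
where the $z_i$ are standard normal and independent of the instruments.

Take $\Lambda$ as in Lemma 4. A rotation of $\mathbb R^q$ leaves the trace unchanged, so we may assume that $\Lambda_0$ has orthogonal columns. Then $\Lambda x\in\mathcal B$ for all $x\in[-1,1]^q$.

Give the coordinates of $x$ independent densities $\cos^2(\pi x_j/2)$ on $[-1,1]$. This prior has Fisher information $\pi^2\mathrm{Id}$, and the data have information $n\Lambda^*A\Lambda/\sigma_*^2$. The van Trees inequality [9] bounds the error covariance of any estimator of $x$ from below by the inverse of the sum of these matrices. Projecting an estimator of $\beta$ onto the range of $\Lambda$, we obtain
$$\mathcal R_n\ge\operatorname{tr}\{\Lambda(\pi^2\mathrm{Id}+n\Lambda^*A\Lambda/\sigma_*^2)^{-1}\Lambda^*\}.$$
Lemma 4 completes the proof. ∎

## Appendix B. Proof of Theorem 2

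From now on $C$ may depend on $(c,s,a,L,N)$. Take $K=B^{1/2}D^{-a}M_\nu$. Let $G$ be a finite-rank operator such that $G^*$ takes values in the domain of $D^a$. We write $GD^a$ for $(D^aG^*)^*$ and associate with $G$ the operator $T=GD^aB^{-1/2}$. Then
$$TK=GM_\nu,\qquad b(T)=\sqrt L\,\|(\mathrm{Id}-GM_\vartheta)D^{-s}\|. \tag{4}$$

We use two standard facts. First, let $r>1/2$ and consider the cells of length $h$. For each $f$ with $\|f\|_r<\infty$ there are polynomials $q_I$ of degree less than $\lceil r\rceil$ such that
$$\sum_I\sup_I|f-q_I|^2\le C_rh^{2r-1}\|f\|_r^2 . \tag{5}$$
This is the Bramble–Hilbert lemma of fractional order [6], combined with Sobolev embedding and scaling. It applies because $\|f\|_r$ dominates a constant multiple of the usual $H^r(0,1)$ norm.

Second, for $f\in C_c^\infty(0,1)$ and an integer $k\ge r>0$, Parseval's identity and Hölder's inequality give
$$\|f\|_r\le\|f\|^{1-r/k}(\|f\|+\|f^{(k)}\|)^{r/k}. \tag{6}$$

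Let $k=\lceil s\rceil$, and let $l_*$ be the least integer with $2^{l_*}\ge4(k+N)$. When $J<\infty$, define
$$\mathcal E(x)=\sup\Big\{\int\vartheta^{-2}w:\ 0\le w\le1,\ \int w\le x\Big\}.$$
Then $\mathcal E(x)\to0$ as $x\to0$.

The next lemma recovers $f$ from smooth averages of $\vartheta f$. After normalization these are averages of $f$ under probability measures, however rough $\vartheta$ may be.

**Lemma 5.** *Let $l\ge l_*$, $h=2^{-l}$ and $J_l<\infty$. There is a finite-rank $G_0$ such that*
$$\|(\mathrm{Id}-G_0M_\vartheta)D^{-s}\|\le Ch^s,\qquad \|G_0\|^2\le CJ_l/h,\qquad \|G_0D^a\|_{HS}^2\le Ch^{-d}J_l .$$
*If $J<\infty$, then also $\|\Pi G_0D^a\|_{HS}^2\le Ch^{-d}\mathcal E(qh)$ for every orthogonal projection $\Pi$ of rank at most $q$.*

**Proof.** Divide each cell $I'$ of level $l-l_*$ into blocks of four consecutive cells of level $l$. There are at least $k+N$ blocks, so we can select $k$ of them on each of which $\theta$ has constant sign. In each selected block, let $I$ be the second cell.

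Let $\chi_I$ be a translate and dilate of one fixed smooth function, with $0\le\chi_I\le1$ and $\chi_I=1$ on $I$. We take its support in the interior of the first three cells of the block. The supports are then at least $h$ apart, and $|\langle\vartheta,\chi_I\rangle|\ge h\vartheta_I>0$. The functional
$$\ell_I(f)=\frac{\langle\vartheta f,\chi_I\rangle}{\langle\vartheta,\chi_I\rangle}$$
is an average of $f$ under a probability measure on the support of $\chi_I$.

Let $p$ be a polynomial of degree less than $k$. By the mean value theorem, the $k$ numbers $\ell_I(p)$, $I\subset I'$, are values of $p$ at points of $I'$ that are at least $h$ apart. Lagrange's formula gives $\sup_{I'}|p|\le C\max_{I\subset I'}|\ell_I(p)|$. These $k$ functionals therefore have a dual basis of polynomials $p_I$ with $\sup_{I'}|p_I|\le C$. Extend $p_I$ by zero outside $I'$, and define
$$G_0f=\sum_Ip_I\,\frac{\langle\chi_I,f\rangle}{\langle\vartheta,\chi_I\rangle}.$$
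On each $I'$, the operator $G_0M_\vartheta f=\sum_I\ell_I(f)p_I$ reproduces polynomials of degree less than $k$ and is bounded by $C$ in the supremum norm. The first bound follows from (5).

For the other bounds, write $G_0=P_1\Theta P_2^*$. Here $P_1$ has columns $h^{-1/2}p_I$ and $P_2$ has columns $h^{-1/2}\chi_I$. The matrix $\Theta$ is diagonal, with entries $h/\langle\vartheta,\chi_I\rangle$ of modulus at most $1/\vartheta_I$. We have $\|P_1\|,\|P_2\|\le C$. Since the $\chi_I$ have disjoint supports, (6) gives $\|D^aP_2\|\le Ch^{-a}$.

It follows that $\|G_0\|^2\le C\sum_I\vartheta_I^{-2}\le CJ_l/h$. For any orthogonal projection $\Pi$, it also follows that
$$\|\Pi G_0D^a\|_{HS}^2\le Ch^{-2a}\sum_I\vartheta_I^{-2}w_I,\qquad w_I=\|h^{-1/2}\Pi p_I\|^2\le C .$$
Taking $\Pi=\mathrm{Id}$ gives the third bound. If $\Pi$ has rank at most $q$, then $\sum_Iw_I=\|\Pi P_1\|_{HS}^2\le Cq$. Jensen's inequality $\vartheta_I^{-2}\le h^{-1}\int_I\vartheta^{-2}$ then gives the last bound. ∎

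**Lemma 6.** *Every cell $I$ of length $h$ supports a function $f_I$ with*
$$\|f_I\|=1,\qquad \|f_I\|_s\le Ch^{-s},\qquad \langle Af_I,f_I\rangle\le Ch^{2a}\vartheta_I^2 .$$

**Proof.** Fix a subspace of $C_c^\infty(0,1)$ of dimension $\lceil a\rceil+1$, and rescale it to $I$. It contains a unit vector $f_I$ such that $\vartheta f_I$ is orthogonal to all polynomials of degree less than $\lceil a\rceil$. Equivalence of norms on the fixed subspace and (6) give $\|f_I\|_\infty\le Ch^{-1/2}$ and $\|f_I\|_s\le Ch^{-s}$.

If $\|g\|_a\le1$, then (5) gives
$$|\langle\vartheta f_I,g\rangle|\le Ch^{a-1/2}\int_I|\vartheta f_I|\le Ch^a\vartheta_I .$$
Hence $\langle Af_I,f_I\rangle\le c\|\vartheta f_I\|_{-a}^2\le Ch^{2a}\vartheta_I^2$. ∎

**Proof of Theorem 2.** If $l_n<l_*$, then $T=0$ gives $r_n\le L\le Ch_n^{2s}$. Otherwise, (4) and Lemma 5 with $l=l_n$ give
$$r_n\le C(h_n^{2s}+h_n^{-d}J_{l_n}/n)\le Ch_n^{2s}.$$

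For the lower bound, use the cells of length $h=h_n/2$. By the definition of $l_n$, $\sum_Ih^{-2a}\vartheta_I^{-2}/n>h^{2s}$. For any $c_0\in(0,1]$ we can therefore choose numbers $\gamma_I$ with
$$\gamma_I^2\le h^{-2a}\vartheta_I^{-2}/n,\qquad \sum_I\gamma_I^2=c_0h^{2s}.$$
Take $c_0$ to be a small constant, so that $\sum_I\gamma_I^2\|f_I\|_s^2\le L$. The map $\Lambda$ with columns $\gamma_If_I$ is then admissible in Lemma 4. Its columns are orthogonal, and $(M^{-1})_{ii}\ge1/M_{ii}$ for every positive definite matrix $M$. Thus
$$r_n\ge\sum_I\frac{\gamma_I^2}{1+n\gamma_I^2\langle Af_I,f_I\rangle}\ge h^{2s}/C .$$

Statement (i) follows because $l_n\to\infty$ exactly when every $J_l$ is finite.

For (ii), Jensen's inequality gives $c^{-4}\le J_l\le J_{l+1}\le J$. Lebesgue's differentiation theorem and Fatou's lemma give $J_l\to J$. Whenever $l_n\ge1$,
$$J_{l_n}/n\le h_n^{2s+d}\le2^{2s+d}J/n .$$
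This proves (ii) when $l_n\to\infty$. If $l_n$ stays bounded, then $J=\infty$ and $r_n$ stays away from zero. ∎

## Appendix C. Proof of Theorem 3

Define
$$\mu_1=\int_0^1x^{2a}(1-x^s)\,dx,\qquad \mu_2=\int_0^1x^{2a}(1-x^s)^2dx,\qquad \mu_3=\mu_1-\mu_2 .$$
Then $\mu_1=s/\{d(s+d)\}$ and $\mu_3=s/\{(s+d)(2s+d)\}$. Given $\sigma$, put $v=\sigma^2J/n$ and define $m$ by
$$v\,\pi^{2s+2a}\mu_3\,m^{2s+d}=L. \tag{7}$$
Direct calculation gives
$$L(\pi m)^{-2s}=v\pi^{2a}\mu_3m^d,\qquad v\pi^{2a}\mu_1m^d=\mathcal P(\sigma)n^{-\rho}.$$

We approximate $1/\vartheta$ in $L^2$ by a cosine polynomial $u$ and put $\psi=1-u\vartheta$. As $u\to1/\vartheta$, we have $\|u\|^2\to J$ and $\|\psi\|\to0$. For fixed $u$ and large $j$, the identity $\phi_i\phi_j=(\phi_{j-i}+\phi_{j+i})/\sqrt2$, valid for $1\le i<j$, gives
$$\|u\phi_j\|=\|u\|,\qquad \|u\phi_j\|_r\sim\omega_j^r\|u\| . \tag{8}$$
It also shows that $\omega_j^{-a}D^a(u\phi_j)$ tends weakly to zero.

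Both bounds rest on one observation. Multiplication by $\psi$ is small outside a subspace of small relative dimension, and such a subspace contributes little to the risk because $\vartheta^{-2}$ is integrable.

### Upper bound

*The estimated variance.* By independence,
$$\operatorname{Var}(Y-\langle g,W\rangle-\langle f,Z\rangle)=\sigma^2(g)+\operatorname{Var}\langle\theta(\beta-g)-f,Z\rangle. \tag{9}$$
The sample covariance operator of $(Y,W,Z)$ has mean squared Hilbert–Schmidt error at most $C/n_0$. Over the constraint set in Step 1, the sample and population variances differ by at most $3R^4$ times the Hilbert–Schmidt error. By Chebyshev's inequality, they differ by at most $1/\log n$ outside an event of probability $O((\log n)^{11}/n)$.

Off that event, (9) gives $\sigma^2(\widehat g)\le\widehat\sigma^2$. For large $n$, the function $g$ in the theorem and $f=\theta(\beta-g)$ are feasible. Hence also $\widehat\sigma^2\le\sigma^2+2/\log n$.

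Fix $\alpha\in(0,1)$ and take $\lambda=1/(n\log n)$. The $j$th eigenvalue of $\Gamma$ is $O(j^{-2a})$, so $\mathcal N(\lambda)=O(\lambda^{-1/(2a)})=o(n)$ and Lemma 2 applies. Lemma 1 gives $E\Delta^2=O((\log n)^{-2})$. The loss is bounded, so the exceptional events contribute $o(n^{-\rho})$. By Lemma 3, it suffices to bound $\Phi(T)$ for a deterministic $T$, with $\widehat\sigma^2$ replaced by $\sigma^2+2/\log n$.

*Construction of $T$.* Fix $\delta\in(0,1)$, and then fix $u$ with $\|\psi\|^2\le\delta^{2s+3}/2$. Let $F$ be Pinsker's filter,
$$F\phi_j=\{1-(j/m)^s\}_+\,\phi_j ,$$
which satisfies $\|(\mathrm{Id}-F)D^{-s}\|\le(\pi m)^{-s}$.

Since $\|FM_\psi\|_{HS}^2\le2(m+1)\|\psi\|^2$, at most $\delta(m+1)$ singular values of $FM_\psi$ exceed $\delta^{s+1}$. Let $\Pi$ be the orthogonal projection onto the span of the corresponding left singular vectors and of the functions $F(\psi\phi_j)$, $0\le j\le\delta m$. For large $n$ its rank is at most $3\delta m$. The operator $(\mathrm{Id}-\Pi)FM_\psi$ has norm at most $\delta^{s+1}$ and annihilates $\phi_j$ for $j\le\delta m$. Therefore
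$$\|(\mathrm{Id}-\Pi)FM_\psi D^{-s}\|\le\delta^{s+1}(\pi\delta m)^{-s}=\delta(\pi m)^{-s}.$$

Take $G_0$ from Lemma 5 with $\alpha/(2m)<h\le\alpha/m$, and set
$$G=(\mathrm{Id}-\Pi)FM_u+\Pi G_0,\qquad T=GD^aB^{-1/2}.$$

*Bias.* We have
$$\mathrm{Id}-GM_\vartheta=(\mathrm{Id}-\Pi)(\mathrm{Id}-F+FM_\psi)+\Pi(\mathrm{Id}-G_0M_\vartheta).$$
By (4) and Lemma 5, $b(T)\le(1+\delta+C\alpha^s)\sqrt L\,(\pi m)^{-s}$.

*Variance.* The two parts of $G$ have orthogonal ranges, so
$$\|T\|_{HS}^2\le\sum_{j<m}\{1-(j/m)^s\}^2\,\|B^{-1/2}D^a(u\phi_j)\|^2+C(m/\alpha)^d\,\mathcal E(3\delta).$$
The operator $B^{-1}-\mathrm{Id}$ is compact. By (8) and the weak convergence noted after it, the sum is asymptotic to $\|u\|^2\pi^{2a}\mu_2m^d$.

*Remaining terms.* We have $\lambda\|T\|^2=o(m^d/n)$. Lemma 5 gives $\|TK\|^2\le c^2\|G\|^2=O(m)$, so $\tau^2\|TK\|^2=o(m^d/n)$.

Altogether,
$$\limsup_{n\to\infty}\frac{\Phi(T)}{v\pi^{2a}m^d}\le(1+\delta+C\alpha^s)^2\mu_3+\frac{1+\alpha}{J}\big\{\|u\|^2\mu_2+C\alpha^{-d}\mathcal E(3\delta)\big\}.$$
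The estimator does not depend on $u$, $\delta$ or $\alpha$. Let $u\to1/\vartheta$, then $\delta\to0$, and then $\alpha\to0$. The right side tends to $\mu_3+\mu_2=\mu_1$, which proves (i).

### Lower bound

*The prior.* We work in the experiment (3) and put $v_0=\sigma_*^2/n$. Fix $L'<L$, and define $m$ by (7) with $\sigma=\sigma_*$ and with $L'$ in place of $L$. Fix $\delta\in(0,1)$, and then fix $u$ with $\|u\|^2L'<JL$ and $\|\psi\|^2\le\delta^{2a+3}/2$.

Let $\mathcal Z=\operatorname{span}\{\phi_j:\delta m<j<m\}$. Take $\beta=u\zeta$, where $\zeta\in\mathcal Z$ has independent centered Gaussian coefficients with variances
$$\gamma_j^2=v_0\,\omega_j^{2a}\{(m/j)^s-1\}.$$
By (7) and (8), $\limsup E\|\beta\|_s^2\le L'\|u\|^2/J<L$. As a function of the standardized coefficients, $\|\beta\|_s$ has Lipschitz constant $O(m^s\max_j\gamma_j)=O(m^{-1/2})$. Gaussian concentration shows that $P(\beta\notin\mathcal B)$ is exponentially small in $m$.

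We may restrict attention to estimators of norm at most $\sqrt L$, and $E\|\beta\|^4=O(1)$. Hence $\mathcal R_n$ is at least the Bayes risk minus $o(n^{-\rho})$.

Given the instruments, the posterior of $\zeta$ is Gaussian. By Jensen's inequality for the matrix inverse, the Bayes risk is at least $\operatorname{tr}(M_u\mathcal I^{-1}M_u)$. Here $\mathcal I$ is the operator on $\mathcal Z$ with quadratic form
$$\langle\mathcal I\zeta,\zeta\rangle=\sum_j\zeta_j^2/\gamma_j^2+v_0^{-1}\|B^{1/2}D^{-a}(\zeta-\psi\zeta)\|^2 ,$$
and inverses are extended by zero on $\mathcal Z^\perp$. Let $\mathcal I_0$ be the same operator with $B=\mathrm{Id}$ and $\psi=0$. Its inverse is diagonal, with entries $v_0\omega_j^{2a}\{1-(j/m)^s\}$.

*Comparison on a large subspace.* The restriction of $M_\psi$ to $\mathcal Z$ has squared Hilbert–Schmidt norm at most $2m\|\psi\|^2$. So at most $\delta m$ of its singular values exceed $\delta^{a+1}$. For large $n$ there is thus a subspace $\mathcal Z_0\subset\mathcal Z$, of codimension at most $3\delta m$, on which
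$$\|\psi\zeta\|\le\delta^{a+1}\|\zeta\|,\qquad \langle\psi\zeta,\phi_j\rangle=0\quad(0\le j\le\delta m).$$
For $\zeta\in\mathcal Z_0$ this gives $\|\psi\zeta\|_{-a}\le\delta\|\zeta\|_{-a}$. Moreover, $\zeta-\psi\zeta$ contains only frequencies above $\delta m$. On those frequencies the compact operator $B-\mathrm{Id}$ has norm $o(1)$. Hence, for large $n$,
$$\langle\mathcal I\zeta,\zeta\rangle\le(1+\delta)^3\langle\mathcal I_0\zeta,\zeta\rangle\qquad(\zeta\in\mathcal Z_0).$$

Now restrict the supremum in $\langle\mathcal I^{-1}x,x\rangle=\sup_\zeta\langle x,\zeta\rangle^2/\langle\mathcal I\zeta,\zeta\rangle$ to $\mathcal Z_0$. This yields
$$\mathcal I^{-1}\succeq(1+\delta)^{-3}(\mathcal I_0^{-1}-\Upsilon),\qquad \Upsilon=\mathcal I_0^{-1/2}\Pi'\mathcal I_0^{-1/2},$$
where $\Pi'$ projects onto the orthogonal complement of $\mathcal I_0^{1/2}\mathcal Z_0$ in $\mathcal Z$.

*The discarded directions.* The operator $\Upsilon$ has rank at most $3\delta m$ and norm at most $v_0(\pi m)^{2a}$. Let $(e_i)$ be an orthonormal basis of its range. Since $e_i\in\mathcal Z$, the function $w=\sum_ie_i^2/(2m)$ satisfies $0\le w\le1$ and $\int w\le2\delta$. Therefore
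$$\operatorname{tr}(M_u\Upsilon M_u)\le2m\,v_0(\pi m)^{2a}\int u^2w\le4v_0\pi^{2a}m^d\{\mathcal E(2\delta)+\|u-1/\vartheta\|^2\}.$$
Using (8) to evaluate $\operatorname{tr}(M_u\mathcal I_0^{-1}M_u)$, we obtain
$$\liminf_{n\to\infty}\frac{\mathcal R_n}{v_0\pi^{2a}m^d}\ge(1+\delta)^{-3}\Big\{\|u\|^2\int_\delta^1x^{2a}(1-x^s)\,dx-4\mathcal E(2\delta)-4\|u-1/\vartheta\|^2\Big\}.$$
Let $u\to1/\vartheta$, then $\delta\to0$, and then $L'\to L$. This gives $\liminf n^\rho\mathcal R_n\ge\mathcal P(\sigma_*)$.

Finally, bounded functions are dense in $L^2$. After enlarging $c$, part (i) therefore applies to the given Gaussian law for every $\sigma>\sigma_*$. The estimator depends on neither $c$ nor $\sigma$, so (ii) follows. ∎

## Appendix D. Proof of Proposition 1

(i) Choose nonzero $f_k\in\mathcal B$ supported on disjoint intervals. Choose $n_k\uparrow\infty$ with $\delta_{n_k}\le\|f_k\|^2/2$. On the $k$th interval let $\theta$ be a square wave with values $\pm1$, and let $\theta=1$ elsewhere.

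As the frequency of the wave grows, $\theta f_k$ tends weakly to zero. Since $\Gamma$ is compact, we can choose the frequency so that $\langle Af_k,f_k\rangle\le1/n_k$. Then (2) gives $r_{n_k}\ge\delta_{n_k}$.

(ii) We use Lepski's two-point argument [10]. Let $I$ be a cell containing $t_0$, of length $h\asymp(\delta\log n/n)^{1/(2s+2a+2\kappa)}$. By Lemma 6, $f=c_0h^sf_I$ lies in $\mathcal B$ for a small constant $c_0$. In (3), the Kullback–Leibler divergence of $P_f$ from $P_0$ is at most $C'\delta\log n$, where $C'$ does not depend on $\delta$.

Let $\mathcal G=\{\|\widetilde\beta\|>\|f\|/2\}$. The risk bound at $\beta=0$ and Markov's inequality give $P_0(\mathcal G)\le n^{-\gamma}$ for large $n$, where $\gamma>0$ does not depend on $\delta$. The data processing inequality then gives
$$P_f(\mathcal G)\le\frac{C'\delta\log n+\log2}{\gamma\log n}\le\frac12$$
for small $\delta$ and large $n$. The risk at $f$ is therefore at least $\|f\|^2/8$, which has the stated order. ∎
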